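# Hybrid Column-Row Sampling: Less-Than-Single-Pass Optimization Has a Sharp Threshold at the Regularization Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Yuan (2020) proposed to solve $\ell_2$-regularized linear prediction only to its statistical accuracy, and to do so in less than one pass over the data. Their saving relies on a small variance parameter. We drop that assumption and ask how many entries of the $n\times d$ data matrix must be read. The answer jumps at the regularization bias $\frac\mu2\|\theta^*\|^2$.

For all $L$-smooth convex losses, a hybrid column-row (HCR) method attains error $(\sqrt{\mu/2}+16\sqrt{L/k})^2\|\theta^*\|^2$ in $O(k(n+d))$ time, without preprocessing. We prove matching lower bounds. In the statistical regime $\mu=n^{-1/2}$, $\|\theta^*\|\le1$, $d\gg\sqrt n$, error $0.51\mu$ costs $\Theta(\sqrt n(n+d))$ entries, while error $0.49\mu$ costs $\Theta(nd)$. Methods that read whole examples need $\Omega(nd)$ entries on both sides.

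We also find the exact value of a partial pass. If $n\mu^2\to\lambda$, the minimax error after reading a fraction $p$ of the entries is asymptotic to $\frac\mu2\cdot\frac{1-p}{1-p+p\max\{1,\lambda\}}$. The same formula holds for ridge regression alone and for logistic regression alone.

**Table 1.** Entries read to reach error $\epsilon$ on the class of Definition 2, with $\mu=n^{-1/2}$ and $d/\sqrt n\to\infty$. A stochastic gradient costs $d$ entries. The HSDMPG bound needs further assumptions, and its parameter $\nu^2$ can be of order $\sqrt n$ or larger.

| Method | $\epsilon=0.51\mu$ | $\epsilon=0.49\mu$ |
|---|---|---|
| SGD | $O(nd)$ | $O(nd)$ |
| SVRG, SCSG, Katyusha | $O(nd\log n)$ | $O(nd\log n)$ |
| HSDMPG | $\tilde O((\nu^{1/2}n^{7/8}+\nu^2n^{1/2})d)$ | same |
| Lower bound, whole rows | $\Omega(nd)$ | $\Omega(nd)$ |
| **HCR** | $O(\sqrt n(n+d))$ | $(0.02+o(1))nd$ |
| **Lower bound, any method** | $\Omega(\sqrt n(n+d))$ | $(0.02-o(1))nd$ |

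## 1. Introduction

This paper studies the regularized empirical risk minimization (ERM) problem

$$\min_{\theta\in\mathbb R^d}F(\theta):=\frac1n\sum_{i=1}^n\ell_i(x_i^\top\theta)+\frac\mu2\|\theta\|^2.\tag{1}$$

Each loss $\ell_i=\ell(\cdot,y_i)$ is convex with an $L$-Lipschitz derivative. The examples satisfy $\|x_i\|\le1$ and form the rows of a matrix $X\in\mathbb R^{n\times d}$. We write $\theta^*$ for the minimizer and $a\wedge b$ for $\min\{a,b\}$. The penalty $\frac\mu2\|\theta^*\|^2$ paid by the minimizer will be called the *regularization bias*.

**Motivation.** Optimizing (1) beyond the statistical error is of little use (Bottou and Bousquet, 2008), so the regime $\epsilon\asymp\mu\asymp n^{-1/2}$ is of particular interest. There, Zhou and Yuan (2020) give their HSDMPG method a bound of $\tilde O(n^{7/8})$ stochastic gradients. They conclude that optimal generalization takes less than one pass.

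That conclusion treats a Hessian-normalized gradient variance $\nu^2$ as a constant. Their full bound also contains the term $\nu^2\sqrt n$. Consider ridge regression with examples spread evenly over $\sqrt n$ basis vectors, each carrying balanced $\pm1$ labels. Then $\nu^2\ge\sqrt n/2$, and this term is of the order of a full pass. In fact, every method must touch $\Omega(n)$ examples in the worst case.

An example can be touched without being read in full, however. We therefore ask: *how much of $X$ must be read to solve (1), and does stopping at the statistical accuracy make a vanishing fraction of a pass sufficient?*

**Overview of our contribution.** It does, and the saving ends exactly at the regularization bias.

- **A sublinear-time method.** HCR reaches every error $\epsilon\ge(1+\delta)\frac\mu2\|\theta^*\|^2$ in time $O_\delta((n+d)\lceil L\|\theta^*\|^2/\epsilon\rceil)$ (Theorem 1, Corollary 1). It needs no bound on $\nu$ and no strong convexity of the losses. When the population risk has a minimizer of bounded norm, it attains excess risk $O(n^{-1/2})$ in time $O(\sqrt n(n+d))$ (Corollary 2). For $d\ge n$, this is the cost of $O(\sqrt n)$ stochastic gradients.
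- **A sharp threshold.** On a normalized class, we determine the number of entries needed on both sides of the bias, up to constant factors, for all $n,d,\mu$ and small $\epsilon$ (Theorem 2). Above the bias HCR is optimal. Below it, nothing improves on the better of SGD and reading everything.
- **The exact value of a partial pass.** We compute the minimax error after any fraction of a pass, including its leading constant (Theorem 3). HCR attains it in time linear in the number of entries read.

## 2. Related Work

**Stochastic gradient methods.** SVRG (Johnson and Zhang, 2013), SCSG (Lei and Jordan, 2017), Katyusha (Allen-Zhu, 2017), HSDMPG and the single-pass methods of Frostig et al. (2015) and Chen et al. (2026) all read whole rows. Our lower bound for whole rows applies to each of them.

**Row and column sampling.** The closest algorithm is the randomized extended Kaczmarz method for unregularized least squares (Zouzias and Freris, 2013). It finds the optimal residual by column steps and fits the corrected labels by row steps. We borrow this division of labor. Schöpfer et al. (2022) extend it to strongly convex misfits. Their guarantees depend on the smallest nonzero singular value or on other instance constants, and they do not concern the penalized problem (1). Randomized coordinate descent (Nesterov, 2012) uses columns alone, but must visit every coordinate on which its output is nonzero.

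Clarkson et al. (2012) and Hazan et al. (2011) solve nonsmooth margin problems in worst-case time $\tilde O((n+d)/\epsilon^2)$, which exceeds $nd$ at $\epsilon=n^{-1/2}$. Variance-reduced row-column methods compute full gradients (Palaniappan and Bach, 2016). Entry-sampling and quantum-inspired methods assume sampling structures that take a pass to build (Carmon et al., 2020; Gilyén et al., 2022).

**Generalization from partial observations.** Cesa-Bianchi et al. (2011) studied regression with a budget of observed attributes. Hazan and Koren (2012) showed that norm-constrained least squares needs $\Theta(d/\epsilon^2)$ attributes in high dimension. Corollary 2 goes below this because it assumes that the unconstrained risk minimizer lies in the ball. Under a similar assumption, about $\sqrt n$ Nyström centers or random features suffice for kernel ridge regression (Rudi et al., 2015; Rudi and Rosasco, 2017). These results suggested to us that $\sqrt n$ rows and columns should be enough.

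Our lower bounds use standard Bayesian arguments. Epperly et al. (2024) use a Gaussian prior like that of Theorem 3 on the right-hand side of a least-squares problem. To our knowledge, the threshold, the tight entry complexity and the exact error curve are new.

## 3. Hybrid Column-Row Sampling

### 3.1 Algorithm

For $u\in\mathbb R^n$, write $\ell'(u)=(\ell_i'(u_i))_{i\le n}$. Let $X_j$ be the $j$th column of $X$. Let $\mathcal B$ be either $\mathbb R^d$ or a Euclidean ball centered at zero, with projection $\Pi$.

> **Algorithm 1 (HCR).**
> **Input:** an integer $k\ge1$ and the set $\mathcal B$.
>
> **(S1) Column stage.** Set $u_1=0$. For $t=1,\dots,k$:
> 1. Set $\alpha_t=\ell'(u_t)$ and $\mu_t=\mu+6L/t$.
> 2. Read a uniformly random row $x_i$. Select the index $j$ with probability $X_{ij}^2$, and no index with probability $1-\|x_i\|^2$.
> 3. If $j$ is selected, read $X_j$ and set $v_t=-\dfrac{X_j^\top\alpha_t}{\mu_t\|X_j\|^2}X_j$. Otherwise set $v_t=0$.
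> 4. Set $u_{t+1}=\frac t{t+2}u_t+\frac2{t+2}v_t$.
>
> Let $\hat\alpha=\frac2{k(k+1)}\sum_{t=1}^kt\alpha_t$.
>
> **(S2) Row stage.** Choose an anchor $\theta_0\in\mathcal B$, by default $0$. Set $\gamma=\mu+12L/k$ and $q=\gamma/(2L+\gamma)$. For $t=0,\dots,k-1$, read an independent uniformly random row $x_i$ and set
> $$\theta_{t+1}=(1-q)\,\Pi\Big(\theta_t-\frac{\ell_i'(x_i^\top\theta_t)-\hat\alpha_i}{2L}\,x_i\Big)+q\,\theta_0.$$
>
> **Output:** $\hat\theta=\frac1k\sum_{t=0}^{k-1}\theta_t$.

Stage S1 estimates the optimal residuals $\alpha^*=\ell'(X\theta^*)$. It is a stochastic form of dual mirror descent (Bach, 2015). Sampling a column through a random row, as in Frieze et al. (2004), avoids computing the column norms in advance.

Stage S2 uses $\hat\alpha$ as a control variate. A variance-reduced method would add back the mean $X^\top\hat\alpha/n$, which costs a pass. At the optimum this mean equals $-\mu\theta^*$. We replace it by $-\mu\theta_0$, so that, together with the gradient of the penalty, it becomes a pull toward the anchor (Halpern, 1967).

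### 3.2 Convergence and complexity analysis

**Definition 1 (Entry oracle).** An algorithm knows $n,d,\mu$ and the losses. It reads entries of $X$ adaptively and may use randomness. Its cost is the number of distinct entries read.

Let $\mathcal D_F(\theta,\theta')=F(\theta)-F(\theta')-\langle\nabla F(\theta'),\theta-\theta'\rangle$, so that $\mathcal D_F(\theta,\theta^*)=F(\theta)-F(\theta^*)$.

**Theorem 1.** *Let $0\le\mu\le L$. Algorithm 1 reads at most $k(n+2d)$ entries and uses $O(k(n+d))$ arithmetic operations and scalar derivative evaluations. The anchor may depend on anything except the row indices drawn in S2. For every fixed $\theta^\circ\in\mathcal B$,*

$$\sqrt{\mathbb E\,\mathcal D_F(\hat\theta,\theta^\circ)}\le\Big(\sqrt{\tfrac\mu2}+4\sqrt{\tfrac Lk}\Big)\sqrt{\mathbb E\|\theta_0-\theta^\circ\|^2}+12\sqrt{\tfrac Lk}\,\|\theta^\circ\|+2\sqrt{\tfrac kL}\,\|\nabla F(\theta^\circ)\|.$$

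The proof is in Appendix B.1. To interpret the bound, take $\theta^\circ=\theta^*$. A point at distance $r$ from $\theta^*$ has error between $\frac\mu2r^2$ and $\frac{L+\mu}2r^2$. HCR turns it into a point whose error is essentially at most the smaller value. Solving (1) thus reduces to estimating $\theta^*$ in Euclidean norm, with no loss of a condition number. The trivial estimate $\theta_0=0$ already gives the following.

**Corollary 1.** *With $\theta_0=0$ and $\mathcal B=\mathbb R^d$,*

$$\mathbb E[F(\hat\theta)-F(\theta^*)]\le\big(\sqrt{\mu/2}+16\sqrt{L/k}\big)^2\|\theta^*\|^2.$$

*If $\|\theta^*\|\le R$, $\delta\in(0,1]$ and $\epsilon\ge(1+\delta)\mu R^2/2$, then $k=\lceil(64/\delta)^2LR^2/\epsilon\rceil$ gives expected error at most $\epsilon$.*

The freedom to choose $\theta^\circ$ also gives a statistical guarantee.

**Corollary 2.** *Let the pairs $(x_i,\ell_i)$ be $n$ independent draws from a distribution $P$. Suppose that $F_P(\theta)=\mathbb E_P\,\ell(x^\top\theta)+\frac\mu2\|\theta\|^2$ has a minimizer $\theta^\circ$ over $\mathbb R^d$ with $\|\theta^\circ\|\le R$ and $\mathbb E_P\,\ell'(x^\top\theta^\circ)^2\le G^2$. Run HCR with $\theta_0=0$ and $\mathcal B$ of radius $R$. Then*

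$$\mathbb E[F_P(\hat\theta)-F_P(\theta^\circ)]\le\Big(R\sqrt{\tfrac\mu2}+16R\sqrt{\tfrac Lk}+2G\sqrt{\tfrac k{Ln}}\Big)^2+\frac{4LR^2}{\sqrt n}.$$

Both corollaries are proved in Appendix B.2. For constant $L,R,G$, the choice $\mu=0$, $k=\lceil\sqrt n\rceil$ gives excess risk $O(n^{-1/2})$. This is the minimax order when $d\ge\sqrt n$ (Shamir, 2015). The work done is a fraction $O(n^{-1/2}+\sqrt n/d)$ of one pass.

## 4. Optimality and the Threshold

### 4.1 The entry complexity

**Definition 2.** For $0<\mu\le1$, let $\mathcal C(n,d,\mu)$ be the class of problems (1) with

$$L=1,\qquad\|\theta^*\|\le1,\qquad\frac1n\sum_i\ell_i'(x_i^\top\theta^*)^2\le1.$$

Let $Q^*(\epsilon)$ be the infimum of the worst-case expected cost over algorithms with expected error at most $\epsilon$ throughout $\mathcal C$. Let $\mathcal E(Q)$ be the infimum of the worst-case expected error over algorithms with expected cost at most $Q$ throughout $\mathcal C$.

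For labels $y_i=\pm1$, the last condition holds automatically for *ridge regression*, $\ell_i(u)=\frac12(u-y_i)^2$. It also holds for *logistic regression*, scaled as $\ell_i(u)=2\log(1+e^{-y_iu})$ (Lemma 4).

**Theorem 2.** *Let $n\ge2$, $d\ge1$, $0<\epsilon\le1/32$ and $\delta\in(0,1)$. Put $m=n\wedge\epsilon^{-2}$. Up to factors depending only on $\delta$,*

$$Q^*(\epsilon)\asymp\begin{cases}md\wedge\dfrac{m+d}\epsilon&\text{if }\epsilon\ge(1+\delta)\mu/2,\\[2mm] d\Big(n\wedge\dfrac1{\mu\epsilon}\Big)&\text{if }\epsilon\le(1-\delta)\mu/2.\end{cases}$$

*In the first case, every algorithm with this accuracy touches $\Omega(m)$ rows in expectation on some instance.*

The proof is in Appendix C.1. As $\epsilon$ falls through $\mu/2$, the cost rises by a factor of order $\min\{n,d,1/\mu\}$. In the statistical regime, a vanishing fraction of a pass suffices above the threshold exactly when $d/\sqrt n\to\infty$. Below the threshold it never does.

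### 4.2 The exact value of a partial pass

**Theorem 3.** *Consider a sequence of parameters with*

$$n\to\infty,\qquad n\mu^2\to\lambda\in(0,\infty),\qquad\frac Q{nd}\to p\in[0,1),\qquad\frac{\mu Q}{n+d}\to\infty.$$

*Then*

$$\frac{\mathcal E(Q)}{\mu/2}\longrightarrow\frac{1-p}{1-p+p\max\{1,\lambda\}}.$$

*The limit is unchanged if $\mathcal C$ is restricted to ridge regression or to logistic regression. HCR with a suitable anchor attains it in $O(Q)$ time and never reads more than $Q$ entries.*

The proof is in Appendix C.2. For $p>0$, the last hypothesis says only that $d/\sqrt n\to\infty$.

The case $p=0$ describes a long plateau: all budgets with $\sqrt n(n+d)\ll Q\ll nd$ give the same error to first order. Beyond the plateau, our optimal method spends the extra budget on columns if $\lambda\le1$ and on rows if $\lambda>1$.

## 5. Conclusions

In high dimension, smooth linear prediction can be solved down to the regularization bias in a vanishing fraction of a pass, and no further. Reaching this level so cheaply requires reading most examples only in part.

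The results assume random access to a dense array. Sparse formats reveal the locations of nonzero entries and call for a separate analysis. We have not optimized the numerical constants, and the best dependence on $\delta$ near the threshold remains open.

## References

- Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
- Bach, F. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 2015.
- Bottou, L. and Bousquet, O. The tradeoffs of large scale learning. NIPS, 2008.
- Carmon, Y., Jin, Y., Sidford, A., and Tian, K. Coordinate methods for matrix games. FOCS, 2020.
- Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. Efficient learning with partially observed attributes. *JMLR*, 2011.
- Chen, Q., Ding, S., and Fang, C. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.
- Clarkson, K., Hazan, E., and Woodruff, D. Sublinear optimization for machine learning. *J. ACM*, 2012.
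- Epperly, E., Goldshlager, G., and Webber, R. Randomized Kaczmarz with tail averaging. arXiv:2411.19877, 2024.
- Frieze, A., Kannan, R., and Vempala, S. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 2004.
- Frostig, R., Ge, R., Kakade, S., and Sidford, A. Competing with the empirical risk minimizer in a single pass. COLT, 2015.
- Gilyén, A., Song, Z., and Tang, E. An improved quantum-inspired algorithm for linear regression. *Quantum*, 2022.
- Halpern, B. Fixed points of nonexpanding maps. *Bull. AMS*, 1967.
- Hazan, E. and Koren, T. Linear regression with limited observation. ICML, 2012.
- Hazan, E., Koren, T., and Srebro, N. Beating SGD: Learning SVMs in sublinear time. NIPS, 2011.
- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
- Lacoste-Julien, S., Schmidt, M., and Bach, F. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
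- Lei, L. and Jordan, M. Less than a single pass: Stochastically controlled stochastic gradient. AISTATS, 2017.
- Nesterov, Y. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
- Palaniappan, B. and Bach, F. Stochastic variance reduction methods for saddle-point problems. NIPS, 2016.
- Rudi, A., Camoriano, R., and Rosasco, L. Less is more: Nyström computational regularization. NIPS, 2015.
- Rudi, A. and Rosasco, L. Generalization properties of learning with random features. NIPS, 2017.
- Schöpfer, F., Lorenz, D., Tondji, L., and Winkler, M. Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems. arXiv:2201.08620, 2022.
- Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.
- Shamir, O. The sample complexity of learning linear predictors with the squared loss. *JMLR*, 2015.
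- Zhou, P. and Yuan, X.-T. Hybrid stochastic-deterministic minibatch proximal gradient: Less-than-single-pass optimization with nearly optimal generalization. ICML, 2020.
- Zouzias, A. and Freris, N. Randomized extended Kaczmarz for solving least squares. *SIAM J. Matrix Anal. Appl.*, 2013.

---

# Appendix

Appendix A states four lemmas. Appendices B and C prove the results of Sections 3 and 4. Appendix D proves the lemmas.

## A. Some Auxiliary Lemmas

Equip $\mathbb R^n$ with the inner product $\langle u,v\rangle_n=u^\top v/n$ and its norm $\|\cdot\|_n$. The adjoint of $X$ is then $X^*=X^\top/n$, and $\|X\theta\|_n\le\|\theta\|$. Define

$$D(u,v)=\frac1n\sum_i\big[\ell_i(u_i)-\ell_i(v_i)-\ell_i'(v_i)(u_i-v_i)\big].$$

Convexity and smoothness give the standard relations

$$\frac{\|\ell'(u)-\ell'(v)\|_n^2}{2L}\le D(u,v)\le\frac L2\|u-v\|_n^2,\qquad D(u,v)+D(v,u)=\langle\ell'(u)-\ell'(v),u-v\rangle_n.\tag{2}$$

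For a comparator $\theta^\circ$, write $u^\circ=X\theta^\circ$ and $\alpha^\circ=\ell'(u^\circ)$.

**Lemma 1.** *Let $\tau\in(0,1)$ and $u^+=(1-\tau)u+\tau v$. Then*

$$D(u^+,u^\circ)+\tau D(u^\circ,u^+)\le(1-\tau)D(u,u^\circ)+\tau\Big[\langle\ell'(u)-\alpha^\circ,v-u^\circ\rangle_n+\frac{L\tau}{2(1-\tau)}\|v-u^\circ\|_n^2\Big].$$

**Lemma 2.** *The error $e=\hat\alpha-\alpha^\circ$ of the column stage satisfies*

$$\mathbb E\Big[\frac{\|e\|_n^2}{2L}+\frac{\|X^*e\|^2}{2\gamma}\Big]\le b^2,\qquad b:=6\sqrt{L/k}\,\|\theta^\circ\|+\sqrt{k/L}\,\|\nabla F(\theta^\circ)\|.$$

**Lemma 3.** *Let $n,d\ge1$ and $\beta\in(0,1]$. There is a random $n\times d$ matrix whose rows always have norm at most one and whose row mean $\bar x$ always has norm $\beta$, with the following property. Every estimate $z$ computed from $Q$ entries in expectation satisfies*

$$\mathbb E\|z-\bar x\|^2\ge\beta^2\Big(1-132\Big(\beta^2+\frac1n\Big)\frac Qd\Big).$$

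**Lemma 4.** *Ridge and logistic regression, as defined in Section 4.1, satisfy $\|\ell'(X\theta^*)\|_n\le1$.*

## B. Proofs for the Results in Section 3

### B.1 Proof of Theorem 1

The cost is immediate from the algorithm. We bound one row update, average over the row stage, and then insert Lemma 2.

**Step 1. One row update.** Put

$$r_t=\|\theta_t-\theta^\circ\|,\qquad V_t=D(X\theta_t,u^\circ),\qquad W_t=D(u^\circ,X\theta_t).$$

Let $g=(\ell_i'(x_i^\top\theta_t)-\hat\alpha_i)x_i$, and let $\mathbb E_t$ average over the current index $i$. By (2),

$$\mathbb E_t\langle g,\theta_t-\theta^\circ\rangle=V_t+W_t-\langle X^*e,\theta_t-\theta^\circ\rangle,\qquad\mathbb E_t\|g\|^2\le4LW_t+2\|e\|_n^2.$$

When the square is expanded, the terms in $W_t$ cancel:

$$\mathbb E_t\Big\|\theta_t-\frac g{2L}-\theta^\circ\Big\|^2\le r_t^2-\frac1L\Big(V_t-\|X^*e\|r_t-\frac{\|e\|_n^2}{2L}\Big).$$

Projection does not increase the distance to $\theta^\circ\in\mathcal B$. By convexity of the squared norm, $\mathbb E_tr_{t+1}^2$ is therefore at most $1-q$ times the right side, plus $qr_0^2$. Multiplying by $L/(1-q)=L+\gamma/2$ and rearranging gives

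$$V_t+\frac\gamma2r_t^2\le\Big(L+\frac\gamma2\Big)(r_t^2-\mathbb E_tr_{t+1}^2)+\frac\gamma2r_0^2+\|X^*e\|r_t+\frac{\|e\|_n^2}{2L}.\tag{3}$$

**Step 2. Averaging.** Define

$$\Phi=\frac1k\sum_{t<k}\mathbb E\Big[V_t+\frac\gamma2r_t^2\Big],\qquad a=\Big(\frac\gamma2+\frac{L+\gamma/2}k\Big)\mathbb Er_0^2,$$

and let $b_1^2=\mathbb E\|e\|_n^2/(2L)$ and $b_2^2=\mathbb E\|X^*e\|^2/(2\gamma)$. Cauchy–Schwarz gives $\frac1k\sum_t\mathbb E[\|X^*e\|r_t]\le2b_2\sqrt\Phi$. Averaging (3) thus yields

$$\Phi\le a+b_1^2+2b_2\sqrt\Phi.$$

By Lemma 2, $b_1^2+b_2^2\le b^2$. Hence $(\sqrt\Phi-b_2)^2\le a+b^2$, and so $\sqrt\Phi\le\sqrt a+2b$.

**Step 3. Conclusion.** We have $\mathcal D_F(\theta,\theta^\circ)=D(X\theta,u^\circ)+\frac\mu2\|\theta-\theta^\circ\|^2$. This is convex in $\theta$ and $\mu\le\gamma$, so $\mathbb E\,\mathcal D_F(\hat\theta,\theta^\circ)\le\Phi$. Since $\gamma\le13L$,

$$\frac\gamma2+\frac{L+\gamma/2}k\le\frac\mu2+\frac{14L}k\le\big(\sqrt{\mu/2}+4\sqrt{L/k}\big)^2.$$

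Substituting this and the value of $b$ proves the theorem. ∎

### B.2 Proofs of Corollaries 1 and 2

For Corollary 1, take $\theta^\circ=\theta^*$ in Theorem 1. For its second statement, note that $R\sqrt{\mu/2}\le\sqrt{\epsilon/(1+\delta)}\le(1-\delta/4)\sqrt\epsilon$ and $16R\sqrt{L/k}\le\delta\sqrt\epsilon/4$.

For Corollary 2, we have $\nabla F_P(\theta^\circ)=0$. Thus $\nabla F(\theta^\circ)$ is an average of $n$ independent centered vectors, and $\mathbb E\|\nabla F(\theta^\circ)\|^2\le G^2/n$. Apply Theorem 1 conditionally on the sample, followed by Minkowski's inequality. This bounds $\mathbb E\,\mathcal D_F(\hat\theta,\theta^\circ)$ by the squared term in the statement.

Next, $\hat\theta\in\mathcal B$ and $F_P(\theta)-F_P(\theta^\circ)=\mathcal D_{F_P}(\theta,\theta^\circ)$. It therefore suffices to show

$$\mathbb E\sup_{\theta\in\mathcal B}\big[\mathcal D_{F_P}(\theta,\theta^\circ)-\mathcal D_F(\theta,\theta^\circ)\big]\le4LR^2/\sqrt n.$$

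The penalties cancel in this difference. On $\mathcal B$, the $i$th summand of $D(X\theta,u^\circ)$ is a $2LR$-Lipschitz function of $x_i^\top\theta$.

Symmetrization bounds the expected supremum by twice the Rademacher complexity. Coordinatewise Lipschitz maps multiply this complexity by at most their Lipschitz constant. The linear class on $\mathcal B$ has complexity at most $R/\sqrt n$. These three facts (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2, 26.9 and 26.10) give the bound $2\cdot2LR\cdot R/\sqrt n$. ∎

## C. Proofs for the Results in Section 4

In each lower bound the losses are fixed and $X$ is random. The *transcript* consists of the algorithm's random seed and the entries it has read. Each position is determined by the seed and the earlier values. Hence the law of $X$ given the transcript is the prior conditioned on those values at those positions. We may assume that no entry is read twice.

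### C.1 Proof of Theorem 2

Step 1 gives both upper bounds. Step 2 gives the lower bound below the threshold, and Steps 3 and 4 give the one above it. In Steps 2–4, $Q$ is the worst-case expected cost of an algorithm with expected error at most $\epsilon$.

**Step 1. Upper bounds.** Suppose $\epsilon\ge(1+\delta)\mu/2$. If $n\le\epsilon^{-2}$, Corollary 1 gives cost $O_\delta((n+d)/\epsilon)$, and the cost never exceeds $nd$.

If $n>\epsilon^{-2}$, draw $m'$ examples with replacement. Apply Corollary 2 with $P$ the empirical distribution, $L=R=G=1$, and

$$k=\lceil(256/\delta)^2/\epsilon\rceil,\qquad m'=\lceil1024k/(\delta^2\epsilon)\rceil.$$

The error is at most $(1-\delta/8)^2\epsilon+4/\sqrt{m'}\le\epsilon$. The cost is at most $m'd\wedge k(m'+2d)$, and $m'=O_\delta(\epsilon^{-2})$.

Below the threshold, either read everything or run projected SGD on the unit ball. For a $\mu$-strongly convex objective with stochastic gradients of second moment at most $B^2$, weighted averaging of $T$ steps gives expected error at most $2B^2/(\mu(T+1))$ (Lacoste-Julien et al., 2012). On the unit ball,

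$$\|\ell'(X\theta)\|_n\le\|\ell'(X\theta^*)\|_n+\|\theta-\theta^*\|\le3.$$

Thus $B=4$ is valid, and $O(1/(\mu\epsilon))$ rows suffice.

**Step 2. Below the threshold.** Take $\ell_i(u)=-u$, and draw $X$ from Lemma 3 with $\beta^2=\mu^2\wedge4\mu\epsilon$. Then $\theta^*=\bar x/\mu$, the problem belongs to $\mathcal C$, and $F(\theta)-F(\theta^*)=\|\mu\theta-\bar x\|^2/(2\mu)$. Therefore

$$\epsilon\ge\Big(\frac\mu2\wedge2\epsilon\Big)\Big(1-132\Big(4\mu\epsilon+\frac1n\Big)\frac Qd\Big).$$

The hypothesis gives $\epsilon\le(1-\delta/2)(\frac\mu2\wedge2\epsilon)$. Hence $Q\ge\delta d/(264(4\mu\epsilon+1/n))$, as required.

From now on $\mu\le2\epsilon$. Put $K=\min\{n,d,1/\epsilon\}=\min\{m,d,1/\epsilon\}$. Since $md\wedge\frac{m+d}\epsilon\le K(m+d)$, it suffices to prove $Q=\Omega(Km)$ and $Q=\Omega(Kd)$.

**Step 3. The bound $\Omega(Km)$.** We use known rows to add curvature in $r$ coordinates. Let $r$ be an integer with $1\le r\le\min\{n/2,d,1/(16\epsilon)\}$, and set

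$$a=\lfloor n/(2r)\rfloor\ge n/(4r),\qquad\omega=4\epsilon-\mu,\qquad\rho=\omega n/a\le1.$$

For each $j\le r$, include $a$ copies of the $j$th basis vector, with loss $\rho u^2/2$. The remaining $n'=n-ar\ge n/2$ rows have loss $-\frac n{2n'}u$. Their first $r$ columns are drawn from Lemma 3 with $\beta=8\epsilon$, and their other entries are zero.

The part of $F$ involving the first $r$ coordinates is $-\frac12\bar x^\top\theta_{[r]}+2\epsilon\|\theta_{[r]}\|^2$. So $\theta^*=(\bar x/(8\epsilon),0)$, which has norm one. Also $\|\ell'(X\theta^*)\|_n^2=n/(4n')+\rho\omega\le1$, so the problem belongs to $\mathcal C$.

Let $Q'\le Q$ be the expected number of reads in the random block. Lemma 3 gives

$$\epsilon\ge2\epsilon\big(1-132(64\epsilon^2+2/n)Q'/r\big),$$

so $Q'=\Omega(rm)$. The largest admissible $r$ gives $Q=\Omega(Km)$. For $r=1$, distinct reads in the block lie in distinct rows, which proves the last claim of the theorem.

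**Step 4. The bound $\Omega(Kd)$.** Now set

$$r=\min\{n,\lceil d/4\rceil,\lfloor1/(32\epsilon)\rfloor\},\quad a=\lfloor n/r\rfloor,\quad\omega=16\epsilon,\quad\rho=\omega n/a\le1.$$

For each $g\le r$, draw a position $j_g\in[d]$ and a sign $\sigma_g$, all uniform and independent. Group $g$ consists of $a$ identical rows whose only nonzero entry is $\sigma_g$, at position $j_g$. Their loss is $\frac\rho2(u-r^{-1/2})^2$. Any remaining rows and losses are zero. Then

$$F(\theta)=\frac\omega2\sum_{g\le r}(\sigma_g\theta_{j_g}-r^{-1/2})^2+\frac\mu2\|\theta\|^2.$$

The minimizer has at most $r$ nonzero coordinates, each of magnitude at most $r^{-1/2}$. Moreover, $\|\ell'(X\theta^*)\|_n^2\le2\rho F(\theta^*)\le2\rho F(0)=\rho\omega\le1$. So the problem belongs to $\mathcal C$.

Call a group *found* if one of its nonzero entries is read, and *isolated* if no other group has its position. Given the transcript and all positions, the sign of an unfound group is uniform. As $F$ is separable, each isolated unfound group contributes conditional expected error at least

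$$\frac{\omega^2}{2r(\omega+\mu)}\ge\frac{4\epsilon}r.$$

There are therefore at most $r/4$ such groups in expectation. The expected number of non-isolated groups is at most $r(r-1)/d\le r/4$. Hence at least $r/2$ groups are found in expectation.

Let $q_g$ count the reads in group $g$. While the group is unfound and at most $d/2$ of its positions have been tested, the next read finds it with probability at most $2/d$. Thus

$$\Pr(g\text{ is found})\le\frac2d\,\mathbb Eq_g+\Pr(q_g>d/2)\le\frac4d\,\mathbb Eq_g.$$

Summing over $g$ gives $Q\ge rd/8=\Omega(Kd)$. ∎

### C.2 Proof of Theorem 3

For $\Lambda\ge1$, let $\phi_\Lambda(p)=\frac{1-p}{1+(\Lambda-1)p}$. This function is convex and decreasing on $[0,1]$. The hypotheses imply $\mu\to0$ and $\mu d\to\infty$, so $d/\sqrt n\to\infty$. Step 1 proves the upper bound on all of $\mathcal C$. Steps 2–4 prove the lower bound for each of the two named losses.

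**Step 1. Choosing the anchor.** Let $T=\mu Q/(n+2d)\to\infty$ and $k=\lceil\sqrt T/\mu\rceil$. Then $\mu k\to\infty$, and HCR costs $o(Q)$. The remaining budget $Q'=Q-k(n+2d)$ satisfies $Q'/(nd)\to p$.

After S1, consider the vector $w=-X^*\hat\alpha/\mu$, which we do not compute in full. Since $\theta^*=-X^*\alpha^*/\mu$, Lemma 2 gives

$$\mathbb E\|w-\theta^*\|^2\le\frac{72\gamma}{\mu^2k}=o(1),\qquad\mathbb E\|\hat\alpha-\alpha^*\|_n^2\le\frac{72}k=o(1).$$

In particular, $\mathbb E\|w\|^2$ and $\mathbb E\|\hat\alpha\|_n^2$ are at most $1+o(1)$.

If $\lambda\le1$ or $p=0$, read a uniformly random set of $\lfloor Q'/n\rfloor$ columns. This determines the corresponding coordinates of $w$. Let $\theta_0$ equal $w$ on those coordinates and zero elsewhere. Then $\mathbb E\|\theta_0-w\|^2\le1-p+o(1)$.

Otherwise, read a uniformly random set $S$ of $s=\lfloor Q'/d\rfloor$ rows and form $\tilde w=-\frac1{\mu s}\sum_{i\in S}\hat\alpha_ix_i$. Given $\hat\alpha$, this is unbiased for $w$. The variance formula for sampling without replacement gives

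$$\mathbb E\|\tilde w-w\|^2\le\frac{n-s}{s(n-1)}\cdot\frac{\mathbb E\|\hat\alpha\|_n^2}{\mu^2}\le v+o(1),\qquad v:=\frac{1-p}{p\lambda}.$$

For $\theta_0=\tilde w/(1+v)$, we obtain

$$\mathbb E\|\theta_0-w\|^2\le\frac{v^2+v}{(1+v)^2}+o(1)=\phi_\lambda(p)+o(1).$$

In both cases $\mathbb E\|\theta_0-\theta^*\|^2\le\phi_{\max\{1,\lambda\}}(p)+o(1)$. Theorem 1 with $\mathcal B=\mathbb R^d$ and $\theta^\circ=\theta^*$ now gives the upper bound, because $1/k=o(\mu)$.

**Step 2. A Gaussian prior.** Give every example the label $1$, so that $\ell_i'(0)=-1$ for either loss. Fix $\eta\in(0,1)$, and put $\Lambda=\max\{1,n\mu^2\}$ and $c^2=(1-\eta)n\mu^2/\Lambda\le1-\eta$. Draw independent columns

$$X_j\sim N\Big(0,\ \frac{c^2}d\Big(I+\frac{\Lambda-1}n\mathbf 1\mathbf 1^\top\Big)\Big).$$

Let $\bar x$ be the row mean and $z=\bar x/\mu$. Then $z\sim N(0,\frac{1-\eta}dI)$.

Let $\mathcal G$ be the event that $\|z\|\le1$ and $\|x_i\|\le1$ for all $i$. Each of these squared norms is distributed as $\chi_d^2/d$ times a factor at most $1-\eta+o(1)$. The chi-square tail bound gives $\Pr(\mathcal G^c)\le(n+1)e^{-\Omega_\eta(d)}=o(1)$.

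Strong convexity gives $\|\theta^*\|\le\|\nabla F(0)\|/\mu=\|z\|$. With Lemma 4, this shows that the problem belongs to $\mathcal C$ on $\mathcal G$.

**Step 3. The minimizer is close to $z$.** Up to an additive constant,

$$F(\theta)=\frac\mu2\|\theta-z\|^2+D(X\theta,0).$$

From $F(\theta^*)\le F(z)$ and (2), we get $\mu\|\theta^*-z\|^2\le\|Xz\|_n^2$.

The centered Gaussian vector $x_i-\bar x$ is uncorrelated with $\bar x$, hence independent of it, and has covariance at most $I/d$. Since $x_i^\top z=\mu\|z\|^2+(x_i-\bar x)^\top z$,

$$\mathbb E\big[\|\theta^*-z\|^2\mathbf 1_{\mathcal G}\big]\le\frac1\mu\,\mathbb E\big[\|Xz\|_n^2\mathbf 1_{\|z\|\le1}\big]\le\mu+\frac1{\mu d}=o(1).\tag{4}$$

**Step 4. The cost of estimating $z$.** Take any algorithm with budget $Q$, extended arbitrarily to matrices outside the class. Let $q_j$ be its number of reads in column $j$. Then

$$\sum_j\mathbb Eq_j\le Q+nd\Pr(\mathcal G^c)=(p+o(1))nd.$$

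For $Y\sim N(0,I+\frac{\Lambda-1}n\mathbf 1\mathbf 1^\top)$, the mean $\bar Y$ has variance $\Lambda/n$, and covariance $\Lambda/n$ with each entry. Its variance given any $h$ entries is therefore

$$\frac\Lambda n-\frac{\Lambda^2}{n^2}\cdot\frac h{1+(\Lambda-1)h/n}=\frac\Lambda n\,\phi_\Lambda(h/n),$$

whatever their values. Hence $z_j$ has variance $\frac{1-\eta}d\phi_\Lambda(q_j/n)$ given the transcript.

Let $\bar\theta$ be the projection of the output onto the unit ball. Jensen's inequality gives

$$\mathbb E\|\bar\theta-z\|^2\ge\frac{1-\eta}d\sum_j\mathbb E\,\phi_\Lambda(q_j/n)\ge(1-\eta)\phi_{\max\{1,\lambda\}}(p)-o(1).$$

The event $\mathcal G^c$ contributes $o(1)$ to the left side, because $\mathbb E(1+\|z\|)^4$ is bounded. By (4) and Minkowski's inequality, the same lower bound holds for $\mathbb E[\|\bar\theta-\theta^*\|^2\mathbf 1_{\mathcal G}]$.

On $\mathcal G$, the error of the output is at least $\frac\mu2\|\bar\theta-\theta^*\|^2$. Taking the lower limit and then letting $\eta\to0$ finishes the proof. ∎

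## D. Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Write $\alpha=\ell'(u)$ and $\alpha^+=\ell'(u^+)$. Direct expansion gives

$$\langle\alpha^+-\alpha^\circ,u-u^\circ\rangle_n=D(u,u^\circ)+D(u^\circ,u^+)-D(u,u^+).$$

Pair the equation $u^+-u^\circ=(1-\tau)(u-u^\circ)+\tau(v-u^\circ)$ with $\alpha^+-\alpha^\circ$. Using the last display and (2),

$$D(u^+,u^\circ)+\tau D(u^\circ,u^+)=(1-\tau)\big[D(u,u^\circ)-D(u,u^+)\big]+\tau\langle\alpha^+-\alpha^\circ,v-u^\circ\rangle_n.$$

Young's inequality and (2) give

$$\tau\langle\alpha^+-\alpha,v-u^\circ\rangle_n\le(1-\tau)D(u,u^+)+\frac{L\tau^2}{2(1-\tau)}\|v-u^\circ\|_n^2.$$

Combining the last two displays proves the lemma. ∎

### D.2 Proof of Lemma 2

Put $R=\|\theta^\circ\|$ and $\zeta=\nabla F(\theta^\circ)=X^*\alpha^\circ+\mu\theta^\circ$. Define

$$w_t=-X^*\alpha_t/\mu_t,\qquad z_t=w_t-\theta^\circ,\qquad\Delta_t=X^*(\alpha_t-\alpha^\circ).$$

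**Step 1. One column update.** Column $j$ is selected with probability $\|X_j\|_n^2$. Conditionally on the past, it follows that $\mathbb E_tv_t=Xw_t$ and $\mathbb E_t\|v_t\|_n^2=\|w_t\|^2$. Consequently,

$$\mathbb E_t\langle\alpha_t-\alpha^\circ,v_t-u^\circ\rangle_n=\langle\Delta_t,z_t\rangle,$$

$$\mathbb E_t\|v_t-u^\circ\|_n^2\le\|w_t\|^2+\|Xz_t\|_n^2\le3\|z_t\|^2+2R^2.$$

By definition, $\Delta_t+\mu_tz_t=-(\zeta+\frac{6L}t\theta^\circ)$. Squaring this identity and using $\mu_t\ge6L/t$,

$$\langle\Delta_t,z_t\rangle=\frac{\|\zeta+\frac{6L}t\theta^\circ\|^2-\|\Delta_t\|^2}{2\mu_t}-\frac{\mu_t}2\|z_t\|^2\le\frac{\|\zeta\|^2}{\mu_t}+\frac{6LR^2}t-\frac{\|\Delta_t\|^2}{2\mu_t}-\frac{3L}t\|z_t\|^2.$$

Apply Lemma 1 with $\tau=2/(t+2)$, for which $\frac{L\tau}{2(1-\tau)}=L/t$. The terms in $\|z_t\|^2$ cancel. Write $V_t=D(u_t,u^\circ)$ and $W_t=D(u^\circ,u_t)$. Multiplying by $(t+1)(t+2)/2$ and taking expectations gives

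$$\frac{(t+1)(t+2)}2\mathbb EV_{t+1}+(t+1)\,\mathbb E\Big[W_{t+1}+\frac{\|\Delta_t\|^2}{2\mu_t}\Big]\le\frac{t(t+1)}2\mathbb EV_t+(t+1)\Big(\frac{8LR^2}t+\frac{\|\zeta\|^2}{\mu_t}\Big).$$

**Step 2. Summation.** Sum over $t\le k$, using $V_1+W_1\le LR^2$, $t+1\le2t$ and $\mu_t\ge6L/k$. With $p_t=\frac{2t}{k(k+1)}$, we obtain

$$\sum_{t=1}^kp_t\,\mathbb E\Big[W_t+\frac{\|\Delta_t\|^2}{2\mu_t}\Big]\le\frac{34LR^2}{k+1}+\frac{k\|\zeta\|^2}{3L}\le b^2.$$

By (2) and convexity, $\|e\|_n^2/(2L)\le\sum_tp_tW_t$. Finally, $\sum_tp_t\mu_t=\mu+12L/(k+1)\le\gamma$, so Cauchy–Schwarz gives

$$\|X^*e\|^2=\Big\|\sum_tp_t\Delta_t\Big\|^2\le\gamma\sum_tp_t\frac{\|\Delta_t\|^2}{\mu_t}.$$

These three bounds prove the lemma. ∎

### D.3 Proof of Lemma 3

Let $h$ be the smallest integer with $h\ge\beta n$ and $h\equiv n\pmod2$. Then $1\le h\le n$ and $h<\beta n+2$.

Independently for each $j$, draw a uniform sign $\sigma_j$. Then draw $S_j$ uniformly among the vectors in $\{\pm1\}^n$ with sum $\sigma_jh$, and set $X_j=\frac{\beta n}{h\sqrt d}S_j$. The rows have norm at most one, and $\bar x_j=\beta\sigma_j/\sqrt d$. If $M_j$ is the posterior mean of $\sigma_j$ at termination, then

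$$\mathbb E\|z-\bar x\|^2\ge\frac{\beta^2}d\sum_j(1-\mathbb EM_j^2).\tag{5}$$

The posterior mean is a martingale that starts at zero and moves only when column $j$ is read. Let $q_j$ be the number of these reads. If $h>n/4$, then

$$\mathbb EM_j^2\le\Pr(q_j\ge1)\le16(h/n)^2\,\mathbb Eq_j.$$

Suppose instead that $h\le n/4$. Consider a moment when $r\le n/4$ entries of $S_j$ have been read, with sum $A$. Given $\sigma_j$ and the past, the next entry $s$ has mean $(\sigma_jh-A)/(n-r)$, which lies in $[-2/3,2/3]$. Given only the past, it follows that

$$\operatorname{Var}(s)\ge5/9,\qquad|\operatorname{Cov}(\sigma_j,s)|\le4h/(3n).$$

Since $s$ takes two values, the martingale increment is affine in $s$. Its conditional second moment is thus $\operatorname{Cov}(\sigma_j,s)^2/\operatorname{Var}(s)\le4(h/n)^2$.

Stop the martingale once more than $n/4$ entries of the column have been read. Orthogonality of increments, the bound $|M_j|\le1$ and Markov's inequality give

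$$\mathbb EM_j^2\le4(h/n)^2\,\mathbb Eq_j+\Pr(q_j>n/4)\le\big(4(h/n)^2+4/n\big)\mathbb Eq_j.$$

Since $(h/n)^2\le2\beta^2+8/n^2$, both cases give $\mathbb EM_j^2\le132(\beta^2+1/n)\,\mathbb Eq_j$. Substituting into (5) proves the lemma. ∎

### D.4 Proof of Lemma 4

For ridge regression, $\|\alpha^*\|_n^2\le2F(\theta^*)\le2F(0)=1$.

For logistic regression, put $s_i=1/(1+e^{y_ix_i^\top\theta^*})$, so that $\alpha_i^*=-2y_is_i$. Optimality gives $\langle\alpha^*,X\theta^*\rangle_n=-\mu\|\theta^*\|^2\le0$, that is,

$$\frac1n\sum_is_i\log\frac{1-s_i}{s_i}\ge0.$$

On $(0,1)$, the function $g(s)=\frac1{2s}-2s-\log\frac{1-s}s$ satisfies

$$g(1/2)=0,\qquad g'(s)=\frac{(2s-1)(2s^2-s+1)}{2s^2(1-s)}.$$

Hence $g\ge0$, which means $s\log\frac{1-s}s\le\frac12-2s^2$. Averaging over $i$ gives $\|\alpha^*\|_n^2=\frac4n\sum_is_i^2\le1$. ∎
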